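\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\MP}{\ensuremath{\mathrm{MP}}}
\newcommand{\AP}{\ensuremath{\mathrm{AP}}}

\title{A Simpler Analysis of False-name-proof Mechanisms\\ for Hiring a Team}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auctioneer must buy a feasible set in a monopoly-free set system with $n$
elements. Every agent owns one element, but can pass it off as several elements
with different owners. Iwasaki, Kempe, Salek, and Yokoo showed that, on any
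class of such systems closed under subdivisions, the best frugality ratio of a
deterministic false-name-proof mechanism with voluntary participation is
$\Theta(2^n)$.

We give a simpler proof. For the lower bound, we halve one payment repeatedly
and then change two bids; no threshold bids or infinite costs are involved. For
the upper bound, we sort the winners and sum a geometric series. The proof also
repairs two steps of the original argument, and shows that for path auctions
(with parallel edges allowed) the optimal ratio is exactly $2^{n-2}$. We end
with a short proof for the same authors' second mechanism, which allows agents
to own several elements but may decline to buy.
\end{abstract}

\section{Introduction}

A buyer on the Internet often needs the services of several sellers at once,
and knows little about either their costs or their identities. The problem of
\emph{hiring a team} models such a purchase. Agents own the elements of a set
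system, and an auctioneer collects bids in order to buy one of its feasible
sets. The standard example is a \emph{path auction}, where the elements are
edges and the feasible sets are $s$-$t$ paths.

Besides lying about her cost, the owner of an edge might describe it as a path
of several edges and collect a payment for each under a different name. A
mechanism under which neither kind of lie pays is \emph{false-name-proof}.
Iwasaki, Kempe, Salek, and Yokoo~\cite{IKSY} determined the price of this
property, as measured by the \emph{frugality ratio} of Karlin, Kempe, and
Tamir~\cite{KKT}. Their main result (Theorems~1 and~2 of~\cite{IKSY}) concerns
agents who own one element each, on an arbitrary class of monopoly-free set
systems closed under subdivisions. It says that a multiplicative penalty
mechanism \MP{} is false-name-proof with ratio $O(2^n)$, and that every
false-name-proof mechanism has ratio $\Omega(2^n)$. Here and throughout,
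mechanisms are deterministic and satisfy voluntary participation.

\subsection{Our contributions}

We reprove both halves of this result, in the same generality and from the
definitions alone.

The main simplification is in the lower bound. The proof in~\cite{IKSY} builds
an instance with zero and infinite bids from a smallest set system and two
specially chosen feasible sets. It then invokes the characterization of
truthful payments as threshold bids, and analyzes a doubly indexed array of
thresholds by an induction on sums over sliding windows. We keep only the
observation that drives this induction: when an agent splits in two, one piece
gets at most half of her payment. Our instance comes from a single choice, a
\emph{smallest set meeting all feasible sets}. We follow one payment while all
bids stay fixed, and then use the definition of truthfulness twice.

For the upper bound, the incentive argument is essentially that
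of~\cite{IKSY}. The payment bound is new: in a suitable order, the $i$-th
winner is paid at most $2^{n-1-i}$ times the benchmark.

These arguments also close two gaps. The formula used in~\cite{IKSY} for the
threshold bids of \MP{} can be too small (Example~\ref{ex:threshold}), and on
some classes the lower-bound instance of~\cite{IKSY} has an infinite benchmark
(Example~\ref{ex:series}). As a by-product, we find that the optimal ratio for
path auctions, with parallel edges allowed, is exactly $2^{n-2}$.

For completeness, we also treat the reserve cost mechanism \AP{}
of~\cite{IKSY}, for agents with several elements. One inequality covers all
manipulations at once, replacing a case analysis of how the winning set
changes.

\subsection{Related Work}

Overpayment in auctions for hiring a team was studied by Archer and
Tardos~\cite{AT}, Talwar~\cite{Talwar}, Elkind et al.~\cite{ESS}, and Karlin et
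al.~\cite{KKT}. Lowering a winner's bid to zero while she keeps her payment is
a standard step in lower bounds of this kind~\cite{ESS,KKT}, and we use it too.
Our final cost vector has one small cost inside a monopoly-free subsystem that
is otherwise free of charge. Vectors of this shape appear in the lower bounds
of Chen et al.~\cite{CEGP}, which do not involve false names.

False-name bids in combinatorial auctions were analyzed by Yokoo et
al.~\cite{YSM}. The model used here, the mechanisms \MP{} and \AP, and the
halving inequality are all due to Iwasaki et al.~\cite{IKSY}; our halving step
is, in substance, their induction with windows of length one. The same
inequality occurs in the work of Mazorra and Della Penna~\cite{MD} on reward
sharing and of Zhang and Tang~\cite{ZT} on query incentive networks. We know of
no proof of the $\Theta(2^n)$ bound other than that of Iwasaki et al.

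\section{Preliminaries}

We use the model of~\cite{IKSY}. A \emph{set system} $(E,\F)$ consists of a set
$E$ of $n$ elements and a nonempty family $\F$ of nonempty \emph{feasible}
subsets of $E$. All set systems are \emph{monopoly-free}: each element is
avoided by some feasible set. Element $e$ has a private cost $c_e\ge0$ and
receives a bid $b_e\ge0$. We write $c(S)=\sum_{e\in S}c_e$, and similarly for
other vectors. Until Section~\ref{sec:AP}, each agent owns one element and is
identified with it.

A \emph{mechanism} maps a reported set system and bids to a winning feasible
set and payments. \emph{Voluntary participation} means that winners are paid at
least their bids and losers are paid nothing. (This usual normalization is
implicit in~\cite{IKSY}, where truthful payments are equated with threshold
bids.) An agent's \emph{profit} is her total payment, less her cost if she
wins.

\begin{definition}[Self-Division \cite{IKSY}]
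To \emph{subdivide} $e$ is to replace it by $k$ new elements, its
\emph{pieces}, both in $E$ and in every feasible set containing $e$. An agent
\emph{self-divides} if she reports the subdivided system and bids for each
piece under a new name. A class of set systems is \emph{closed under
subdivisions} if subdividing an element never leads out of the class.
\end{definition}

The pieces of an element win or lose together. A mechanism for such a class is
\emph{false-name-proof} if, whatever the others report, no agent can increase
her profit by misreporting her cost, by self-dividing, or by doing both.

\subsection{Frugality}

\begin{definition}[\cite{KKT}]
Let $S$ be a cheapest feasible set under the costs $\cc$, with ties broken
lexicographically. The benchmark $\nu(\cc)$ is the minimum of $x(S)$ over all
$x$ such that
\begin{enumerate}
\item[(i)] $x_e\ge c_e$ for all $e$;
\item[(ii)] $x(S\setminus T)\le c(T\setminus S)$ for all $T\in\F$;
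\item[(iii)] each $e\in S$ is avoided by some $T\in\F$ for which (ii) is tight.
\end{enumerate}
The \emph{frugality ratio} of a mechanism $\M$ on $(E,\F)$ is
$\phi_\M=\sup_{\cc}p_\M(\cc)/\nu(\cc)$, where $p_\M(\cc)$ is the total payment
under truthful bids.
\end{definition}

The constraints can be met by starting from $x=\cc$ and raising the coordinates
in $S$, one at a time, as far as (ii) allows. We use $\nu$ only through its
relation to the worst-case cost of avoiding one element,
\[
\rho(\cc)=\max_{e\in E}\ \min_{T\in\F:\,e\notin T}c(T).
\]
The first bound below is Inequality~(1) of~\cite{IKSY}.

\begin{lemma}\label{lem:nu}
With $S$ as above, $\rho(\cc)\le\nu(\cc)\le|S|\,\rho(\cc)$.
\end{lemma}

\begin{proof}
Let $x$ attain $\nu(\cc)$. Every element is avoided by a set $T$ for which (ii)
is tight (take $T=S$ for elements outside $S$), and such a set has
$c(T)=x(S\setminus T)+c(S\cap T)\le x(S)$. Conversely, if a feasible set $T$
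avoids $e\in S$, then $x_e\le x(S\setminus T)\le c(T)$. Hence
$x_e\le\rho(\cc)$ for all $e\in S$.
\end{proof}

\section{A Multiplicative Penalty Mechanism}

This section contains the proof of the main result: first the analysis of \MP,
then the matching lower bound.

\subsection{The Mechanism \MP}

The \emph{score} of a feasible set $S$ is $2^{|S|}b(S)$. The mechanism \MP{}
buys a set of least score, breaking ties by any fixed rule, and pays each
winner her threshold bid. To compute this bid, let $B_e$ be the least score of
a feasible set avoiding $e$. Agent $e$ wins if some set containing her scores
below $B_e$, and loses if all such sets score above $B_e$. Thus she wins if
$b_e<\tau_e$ and loses if $b_e>\tau_e$, where
\begin{equation}\label{eq:tau}
\tau_e=\max_{S\in\F:\,e\in S}\Bigl(2^{-|S|}B_e-b(S\setminus\{e\})\Bigr).
\end{equation}
Neither $B_e$ nor $\tau_e$ depends on $b_e$. (An agent in no feasible set can
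never win, and needs no further attention.)

\begin{theorem}\label{thm:upper}
If each agent owns one element, then \MP{} is false-name-proof on every class
of monopoly-free set systems closed under subdivisions. Its frugality ratio on
a system with $n$ elements is at most $2^{n-1}$.
\end{theorem}

\begin{proof}
An honest agent $e$ earns $\max(0,\tau_e-c_e)$. Suppose instead that she wins
with $k\ge1$ pieces and arbitrary bids. The sets avoiding her are unchanged,
and those containing her have grown by $k-1$ elements. By~\eqref{eq:tau}, each
piece is paid at most $2^{1-k}\tau_e$. In particular $\tau_e\ge0$, and she
receives at most $k2^{1-k}\tau_e\le\tau_e$ in total. So no deviation is
profitable.

Now let the bids be the true costs, and number the winners $1,\dots,w$ so that
$B_1\ge\dots\ge B_w$. Suppose that winner $i$ bids $z\ge c_i$ and still wins,
as a member of a set $S$. We claim that
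\begin{equation}\label{eq:prefix}
\{1,\dots,i\}\subseteq S.
\end{equation}
If $z=c_i$, then $S$ is the original winning set. If $z>c_i$, then $S$ scores
at most $B_i$ after the raise, so before the raise it scored less than each of
$B_1,\dots,B_i$. Hence it avoids none of $1,\dots,i$.

By~\eqref{eq:prefix}, $2^iz\le2^{|S|}z\le B_i$, and therefore
$\tau_i\le2^{-i}B_i$. The total payment is thus at most
$\sum_i2^{-i}B_1\le B_1$. Finally, some feasible set avoids winner $1$ and
costs at most $\rho(\cc)\le\nu(\cc)$. It has at most $n-1$ elements, so
$B_1\le2^{n-1}\nu(\cc)$.
\end{proof}

\begin{example}\label{ex:threshold}
In~\cite{IKSY}, \MP{} is defined to pay threshold bids, but these are evaluated
by taking only the term of~\eqref{eq:tau} that belongs to the winning set. The
two can differ. Let the feasible sets be $\{e,f\}$, $\{e,g,h\}$, and $\{u\}$,
with $b_f=1$, $b_g=b_h=0$, and $b_u=8$. The winning set's term is $2$ if $e$
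bids $0$ and $3$ if she bids $2$, so paying that term would not be truthful.
Her threshold is $3$. Theorem~\ref{thm:upper} bounds the true thresholds, and
hence the smaller quantities as well.
\end{example}

\subsection{An Exponential Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\C$ be a class of monopoly-free set systems closed under subdivisions, and
let $(E_0,\F_0)\in\C$ have $m$ elements. For every deterministic
false-name-proof mechanism $\M$ for $\C$ with voluntary participation, there is
a constant $P>0$ such that, for every $n\ge m$, some system in $\C$ with $n$
elements has
\[
\phi_\M\ \ge\ \frac{2^{n-m}}{(m-1)P}\ =\ \Omega(2^n).
\]
\end{theorem}

\begin{proof}
Let $K\subseteq E_0$ be a set of minimum size that meets every set in $\F_0$,
and fix $a\in K$. Give cost $1$ to the elements of $K\setminus\{a\}$ and cost
$0$ to all others. Let $P$ be any number larger than the payment to $a$, and
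put $\varepsilon=2^{m-n}P$.

\emph{Halving.} If an agent of cost $0$ divides into two pieces that bid $0$,
they are together paid no more than she was, so one of them gets at most half.
The new system is again in $\C$, so we may regard that piece as a real agent of
cost $0$ and repeat. Starting from $a$, after $n-m$ rounds we have a system
with $n$ elements in which some piece $h$ of $a$ is paid less than
$\varepsilon$.

\emph{Changing two bids.} Raise the cost of $h$ to $\varepsilon$. She now
loses: otherwise she would be paid at least $\varepsilon$, and would have
preferred this bid when her cost was $0$. All pieces of $a$ lose with her, so
some $f\in K\setminus\{a\}$ wins and is paid at least $1$. Next, lower the cost
of $f$ to $0$. She is still paid at least $1$, or she would prefer to bid $1$.
The resulting cost vector $\cc$ thus has $p_\M(\cc)\ge1$.

\emph{The benchmark.} Only $h$ and the elements of $R=K\setminus\{a,f\}$ have
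positive cost. For every $e\in E_0$, the set $R\cup\{e\}$ is smaller than $K$,
so some set in $\F_0$ is disjoint from it. After the subdivisions, that set
costs at most $\varepsilon$. For $e=a$, it avoids all pieces of $a$ and costs
$0$. Hence $\rho(\cc)\le\varepsilon$, and a cheapest set avoids $h$ and so lies
in $E_0\setminus\{a\}$. Also $\rho(\cc)>0$, since a feasible set avoiding $f$
contains $h$ or meets $R$. Lemma~\ref{lem:nu} gives
$0<\nu(\cc)\le(m-1)\varepsilon$, as required.
\end{proof}

\begin{example}\label{ex:series}
The minimum size of $K$ is what keeps the benchmark small. Consider the path
auction on two pairs of parallel edges in series, and the class of all its
subdivisions. The construction of~\cite{IKSY} keeps two paths that share an
edge and gives the fourth edge infinite cost. The shared edge then has no
competitor of finite cost, so $\nu$ is infinite and no bound follows. In the
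proof above, $K$ is one of the two pairs, and both edges of the other pair keep
cost $0$.
\end{example}

As in~\cite{IKSY}, the constant in Theorem~\ref{thm:lower} may depend on the
class and the mechanism. For path auctions, the two proofs can be made to meet
exactly.

\begin{corollary}\label{cor:exact}
Consider monopoly-free path auctions, with parallel edges allowed and one edge
per agent. For each $n\ge2$, every mechanism as in Theorem~\ref{thm:lower} has
worst-case frugality ratio at least $2^{n-2}$ over the instances with $n$
edges. If \MP{} breaks ties in favor of smaller sets, its ratio is at most
$2^{n-2}$ on every monopoly-free set system with $n$ elements.
\end{corollary}

\begin{proof}
Apply the proof of Theorem~\ref{thm:lower} to two parallel edges, taking for
$a$ the edge that loses when both bid $1$. When $a$ bids $0$ instead, she is
paid at most $1$, or she would make this bid when her cost is $1$. So $m=2$,
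and every $P>1$ can be used.

With the stated tie-breaking rule, no proper subset of the winning set of \MP{}
is feasible. For $i<w$, the inclusion~\eqref{eq:prefix} is therefore strict,
and $\tau_i\le2^{-i-1}B_i$. The total payment is at most
$\bigl(\sum_{i<w}2^{-i-1}+2^{-w}\bigr)B_1=B_1/2\le2^{n-2}\nu(\cc)$.
\end{proof}

\section{An Additive Penalty Mechanism with Reserve Cost}\label{sec:AP}

We now let an agent own several elements. She may subdivide them, distribute
the elements and pieces among identifiers of her own, and bid arbitrarily.
False-name-proofness means that none of this is better than reporting her true
elements and costs under one identifier. The auctioneer fixes a \emph{reserve
cost} $r\ge0$ and is allowed to buy nothing.

\subsection{The \AP{} mechanism}

Let $A^j$ be the set of elements reported under identifier $j$, and let $w(S)$
be the number of identifiers with an element in $S$. The \emph{adjusted cost}
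of $S$ is
\[
\beta(S)=b(S)+r-2^{1-w(S)}r.
\]
\AP{} buys a feasible set $S^*$ of least adjusted cost, provided that
$\beta(S^*)\le r$. Each winning identifier $j$ is paid its bid
$b(S^*\cap A^j)$ plus the \emph{bonus} $B^{-j}-\beta(S^*)$. Here $B^{-j}$ is
the minimum of $r$ and the adjusted costs of the feasible sets disjoint from
$A^j$.

\subsection{Analysis of \AP}

The next statement combines Theorems~3 and~4 of~\cite{IKSY}.

\begin{theorem}
On every class of set systems closed under subdivisions, \AP{} is
false-name-proof, even for agents with several elements. Its total payment is
at most $r$.
\end{theorem}

\begin{proof}
Fix an agent and the reports of all others. Let $B$ be the minimum of $r$ and
the adjusted costs of the feasible sets containing nothing of hers; her report
does not affect $B$. Let $\beta_0$ denote adjusted costs when she is honest.
Her honest profit is $\max(0,B-\min_S\beta_0(S))$.

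Suppose that she deviates, and that $k\ge1$ of the $w$ identifiers in the
winning set $S^*$ are hers. Let $y$ be the total bid of the other agents in
$S^*$. Each of her bonuses is at most $B-\beta(S^*)$, which in turn is at most
$2^{1-w}r$. We use the first bound for one bonus and the second for the other
$k-1$. Adding her bids, she receives at most
\[
B-y-r+k2^{1-w}r\ \le\ B-\bigl(y+r-2^{1-(w-k+1)}r\bigr).
\]
Undoing her subdivisions turns $S^*$ into a feasible set $S$ that has $w-k+1$
identifiers when she is honest. Subtracting her true cost, her profit is
therefore at most $B-\beta_0(S)$, and she has gained nothing.

Finally, each of the $w$ winning identifiers is paid at most
$b(S^*)+r-\beta(S^*)=2^{1-w}r$, and $w2^{1-w}\le1$.
\end{proof}

\section{Concluding remarks}

The exponential cost of false-name-proofness comes from one fact: each
subdivision halves some payment. A smallest set meeting all feasible sets turns
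this fact into a lower bound on any class closed under subdivisions, and a
geometric series shows that \MP{} loses only a constant factor more.

We have determined the exact constant for path auctions, but not for every
class. Nor do our arguments address the question raised in~\cite{IKSY} of
whether a false-name-proof mechanism can always buy a feasible set when agents
own several elements.

\end{document}
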